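# Recursive Tracking of Conditional Spatial Medians with Gaussian Accuracy in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a recursive algorithm that tracks the drifting center of a sequence of conditionally half-space symmetric observations. The observations may be arbitrarily dependent and need have no moments. We prove a nonasymptotic bound for the $L_p$-risk in which $p$ and an effective dimension $r\le d$ enter through the factor $\sqrt{r+p}$, as they do for Gaussian data. For static, stabilizing and Lipschitz medians, the resulting rates are minimax up to absolute constants, jointly in the sample size, the dimension and $p$.

**Keywords:** Conditional spatial median; Half-space symmetry; Minimax rate; Recursive algorithm; Sub-Gaussian deviations.

**Subject Classifications:** 62L12; 62L20; 62G35.

## 1. INTRODUCTION

A multivariate data stream often has to be summarized by a center that is updated as the data arrive. If the tails are heavy, a median is the natural choice. A distribution on $\mathbb R^d$ is *half-space symmetric* about $\theta$ if each closed half-space containing $\theta$ has probability at least $1/2$. We then call $\theta$ its *spatial median*.

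Belitser and Serra (2014) studied observations $X_k$ whose conditional law, given the past, is half-space symmetric about a predictable point $\theta_k$. The shape of this law may change at each step in response to the past. They assumed a bounded support and, roughly, that all one-dimensional marginal densities lie between $b$ and $B$ near the median. Their main result, Theorem 3.1, bounds the $L_p$-risk of a Robbins–Monro recursion by an initial term, a noise term and a drift term. In that bound the contraction coefficient is at most $b/d$, and the noise term carries a Burkholder constant of order $p$. Even for a static median it therefore cannot give an error of smaller order than $dp/(b\sqrt n)$. For Gaussian data the optimal order is

$$\frac1b\sqrt{\frac{d+p}{n}}. \tag{1.1}$$

Since $p=\log(1/\alpha)$ corresponds to confidence level $1-\alpha$, the question is how dimension and confidence interact.

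Later work gives partial answers. For independent, identically distributed (i.i.d.) data, recursive geometric medians converge at rate $n^{-1/2}$ and admit nonasymptotic confidence balls; see Cardot et al. (2013, 2017) and Godichon-Baggioni (2016). In the present model, however, their risk can be of order $\sqrt{dp/n}$ (Remark 3.2). Cutler et al. (2023) analyze stochastic gradient tracking under drift and light tails. In their bounds $\log(1/\alpha)$ multiplies the whole squared error. Sankararaman and Narayanaswamy (2023) treat drift with heavy-tailed gradients.

For static problems, Das et al. (2024) partly separate the confidence term from the total variance of the gradient noise. Zhang et al. (2026) obtain a confidence term governed by a directional moment of that noise. Such bounds do not yield (1.1) here. The observations have no moments, and the usual sign vectors can have directional variance of order $d$.

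Among batch methods, Novikov et al. (2023) give polynomial-time estimators for semi-product and elliptical laws, with additional logarithmic factors. Tukey's median attains (1.1) for i.i.d. samples; see Chen et al. (2018), Zhu et al. (2020) and, for effective rank bounds under elliptical symmetry, Minsker and Shen (2024). Under the dependence allowed here it is not even consistent (Remark 3.3).

In this article we attain (1.1), and its analogues under drift, with a recursive algorithm in the full model of Belitser and Serra. We also remove the bounded support and replace $d$ by an effective dimension. When the drift is measured by its path length, no upper density bound is needed. We know of no earlier procedure with this guarantee. The algorithm differs from theirs and needs one spectral decomposition per observation. Its step sizes, like theirs, depend on the constants of the model. We have not tried to make the absolute constants small.

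The algorithm splits the space into dyadic blocks of eigenvectors of the second-moment matrix of its own recent shifts, and takes a spatial sign in each block. This forces the shifts to be spread over all directions, whatever the data are, and they still point toward the median on average. The first property is proved by the barrier method of Batson et al. (2012). The second is expressed by an exponential inequality in the style of de la Peña (1999) and Catoni (2012). Repeated halving along principal components was used in robust estimation by Lai et al. (2016), and signs in an adaptive eigenbasis appear in the optimizer of Frans et al. (2025). Measuring drift through a comparison path is familiar from Zinkevich (2003).

Section 2 describes the model and the algorithm. Section 3 states two lemmas, the upper bounds and a lower bound. Section 4 derives rates for three kinds of drift. Proofs are in Appendix A and elementary facts in Appendix B.

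## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_{\boldsymbol\Sigma}=(w^T\boldsymbol\Sigma w)^{1/2}$, and $\|Y\|_{L_p}=(\mathbb E\|Y\|^p)^{1/p}$. The symbol $\preceq$ is the positive semidefinite order, $s\wedge t=\min\{s,t\}$ and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants.

Let $X_k\in\mathbb R^d$, $k\in\mathbb N$, be adapted to a filtration $(\mathcal F_k)$. Write $\mathbb P_k$ and $\mathbb E_k$ for conditional probability and expectation given $\mathcal F_{k-1}$. The target $\theta_k$ is predictable, that is, $\mathcal F_{k-1}$-measurable. It lies in a known closed convex set $\Theta$ of diameter $R\le\infty$, and $\Theta=\mathbb R^d$ is allowed. Put $\xi_k=X_k-\theta_k$. We assume that the following conditions hold almost surely for every $k$.

**(A)** The conditional law of $\xi_k$ is absolutely continuous. There are constants $b,\delta>0$, an integer $1\le r\le d$, and predictable positive definite matrices $\boldsymbol\Sigma_k\preceq\boldsymbol I$ with $\operatorname{tr}\boldsymbol\Sigma_k\le r$, such that

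$$\mathbb P_k\big(w^T\xi_k\le\epsilon\|w\|_{\boldsymbol\Sigma_k}\big)\ge\tfrac12+b\epsilon,\qquad w\ne0,\quad 0\le\epsilon\le\delta .$$

**(B)** For a constant $B\in(0,\infty]$,

$$\mathbb P_k\big(0\le w^T\xi_k\le\epsilon\|w\|\big)\le B\epsilon,\qquad w\neq0,\quad\epsilon>0 .$$

Condition (B) is void if $B=\infty$, and we set $\infty\cdot0=0$. Taking $\epsilon=0$ in (A) shows that $\theta_k$ is the conditional spatial median. Also $b\delta\le1/2$ and $b\le B$.

**Remark 2.1.** Condition (A) of Belitser and Serra (2014), used only with $v=w$, implies our conditions with $\boldsymbol\Sigma_k=\boldsymbol I$, $r=d$, and $B$ replaced by $\max\{B,1/(2\delta)\}$. For elliptical laws, such as multivariate Cauchy laws, $\boldsymbol\Sigma_k$ can be taken to be the scatter matrix divided by its largest eigenvalue. Then $r$ bounds the effective rank. The algorithm does not know $\boldsymbol\Sigma_k$.

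Let $m\geq 0$ be the largest integer with $2^{m+1}-1\le r$, so that $2^m\le r<2^{m+2}$. Given $\boldsymbol M\succeq\boldsymbol O$, choose orthonormal eigenvectors $v_1,\dots,v_d$ by a fixed measurable rule, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Define

$$V_i=\operatorname{span}\{v_l:2^i\le l<2^{i+1}\}\quad(0\le i<m),\qquad V_m=\operatorname{span}\{v_l:l\ge2^m\},$$

and let $\boldsymbol P_i$ be the orthogonal projection onto $V_i$. For $i=0,\dots,m$,

$$\dim V_i\ge2^i,\qquad\operatorname{tr}(\boldsymbol P_i\boldsymbol\Sigma_k)\le4\cdot2^i. \tag{2.1}$$

Put $u_i(x)=\boldsymbol P_ix/\|\boldsymbol P_ix\|$, with $0/0=0$. The *shift function* and its associated matrix are

$$S(x,\boldsymbol M)=\sum_{i=0}^m2^{i/2}u_i(x),\qquad
\boldsymbol N(x,\boldsymbol M)=S(x,\boldsymbol M)S(x,\boldsymbol M)^T+\sum_{i=0}^m2^iu_i(x)u_i(x)^T .$$

Divide time into *cycles* $I_j=\{k_j,\dots,k_{j+1}-1\}$, where $k_j=(j-1)r+1$. Fix $z_1\in\Theta$ and deterministic step sizes $\gamma_j>0$. For $k\in I_j$, set $\hat\theta_k=z_j$ and

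$$\boldsymbol M_k=\sum_{l\in I_j,\ l<k}\boldsymbol N_l,\qquad S_k=S(X_k-z_j,\boldsymbol M_k),\qquad\boldsymbol N_k=\boldsymbol N(X_k-z_j,\boldsymbol M_k).$$

At the end of the cycle, with $\Pi_\Theta$ the projection onto $\Theta$, put

$$z_{j+1}=\Pi_\Theta\Big(z_j+\gamma_j\sum_{k\in I_j}S_k\Big). \tag{2.2}$$

Each observation is read once. The algorithm stores two vectors and one matrix of rank at most $(m+1)r$.

## 3. MAIN RESULTS

The analysis rests on two lemmas. The first holds for every sequence of observations.

**Lemma 3.1.** *For every cycle, $\sum_{k\in I_j}\boldsymbol N_k\preceq16r\boldsymbol I$. Consequently, $\|\sum_{k\in I}S_k\|\le4r$ for every $I\subseteq I_j$.*

**Lemma 3.2.** *Assume (A) and (B). Let $k\in I_j$, and let $\vartheta\in\mathbb R^d$ and $\tau\ge0$ be $\mathcal F_{k-1}$-measurable. Put $h=\vartheta-z_j$ and $a=\tau h$. Then*

$$\mathbb E_k\exp\{-a^TS_k-2a^T\boldsymbol N_ka\}\le\exp\big\{-2^{-9}b\|a\|(\|h\|\wedge\delta)+3B\|a\|\|\theta_k-\vartheta\|+\|a\|^2\big\}.$$

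A single shift has length of order $\sqrt r$. Lemma 3.1 says that, over a cycle, its mean square in any one direction is nevertheless at most 16. Lemma 3.2 says that the shift points toward the median, with fluctuations controlled by the same quadratic form that Lemma 3.1 bounds.

In the main theorem, the drift is measured through a *comparison path*. This is any predictable sequence $\vartheta_k\in\Theta$, with $\vartheta_k=\theta_k$ if $B=\infty$. The algorithm does not use it. Define

$$\kappa_j=2^{-10}br\gamma_j,\qquad\Delta_j=\sum_{k\in I_j}\big(\|\vartheta_{k+1}-\vartheta_k\|+B\gamma_j\|\theta_k-\vartheta_k\|\big).$$

Given a starting cycle $j_0$, define

$$\rho_{j_0}=\|z_{j_0}-\vartheta_{k_{j_0}}\|,\qquad\rho_{j+1}=R\wedge\big(\rho_j-\kappa_j(\rho_j\wedge\delta)+6\Delta_j\big). \tag{3.1}$$

This noise-free recursion accounts for the initial error and the drift.

**Theorem 3.1.** *Assume (A) and (B), and let $p\ge2$ and $j_0\le J$. Suppose that*

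$$\gamma_j\le\frac{2^{-26}\,b\delta^2}{r+p},\qquad j_0\le j<J. \tag{3.2}$$

*Then, for every comparison path,*

$$\Big\|\big(\|z_J-\vartheta_{k_J}\|-\rho_J\big)_+\Big\|_{L_p}^2\le2^{15}(r+p)\sum_{j=j_0}^{J-1}r\gamma_j^2\prod_{l=j+1}^{J-1}(1-\kappa_l). \tag{3.3}$$

*If $R\le\delta$, condition (3.2) may be replaced by $\kappa_j\le1/4$.*

The factor $r$ inside the sum only counts the observations in a cycle. When $\Theta$ is bounded, the result can be written in the three-term form used by Belitser and Serra. Put $\bar\delta=\max\{\delta,R\}$ and $\bar b=b\delta/\bar\delta$.

**Theorem 3.2.** *Assume (A) and (B) with $B,R<\infty$, and let $\bar br\gamma_j\le2^8$ for $j_0\le j<J$. Then, for all $p\ge2$ and $k\in I_J$,*

$$\|\hat\theta_k-\theta_k\|_{L_p}\le R\exp\Big\{-2^{-10}\bar b\sum_{j=j_0}^{J-1}r\gamma_j\Big\}+2^8\sqrt{r+p}\,\Big[\sum_{j=j_0}^{J-1}r\gamma_j^2\Big]^{1/2}+2^{13}\frac B{\bar b}\max_{k_{j_0}\le i\le k}\|\theta_i-\theta_{k_{j_0}}\|_{L_p}.$$

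In contrast to their bound, neither the contraction coefficient nor the coefficient of the drift contains $d$ or $p$. They measure the error in the $l_p$ norm, which is at most the Euclidean norm for $p\ge2$.

The next statement follows from standard Gaussian testing arguments. It will show that the rates given by (3.3) cannot be improved.

**Theorem 3.3.** *Let $\Theta=\mathbb R^d$ and $b\delta\le1/3$. There is an i.i.d. Gaussian noise sequence satisfying (A), and also (B) with $B=2b$ if $r=d$, with the following property. Let $\theta_k=\omega_k\mu$, where the $\omega_k$ are known, $\omega_n=1$ and $\sum_{k\le n}\omega_k^2\le w$. Then, for every $p\ge2$ and every estimator $\tilde\theta$ based on $X_1,\dots,X_n$,*

$$\sup_{\|\mu\|\le b^{-1}\sqrt{(r+p)/w}}\|\tilde\theta-\theta_n\|_{L_p}\ge\frac cb\sqrt{\frac{r+p}w}.$$

**Remark 3.1 (Quantiles).** Let $d=r=1$ and let $\theta_k$ be a conditional quantile of level $\alpha_k$. Suppose that $b(|t|\wedge\delta)\le|\mathbb P_k(\xi_k\le t)-\alpha_k|\le B|t|$ for all $t$. Use $S_k=\alpha_k-I\{X_k\le z_k\}$ and $\boldsymbol N_k=0$ in (2.2). The conclusions of Lemma 3.1 are then trivial, and that of Lemma 3.2 follows from Hoeffding's lemma. The proofs of Theorems 3.1 and 3.2 therefore apply unchanged.

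**Remark 3.2 (Geometric and coordinatewise medians).** Let $d\ge3$ and $v=d^{-1/2}(1,\dots,1)^T$. Take i.i.d. observations from

$$\tfrac12N(0,\boldsymbol I)+\tfrac14N(Kv,\boldsymbol I)+\tfrac14N(-Kv,\boldsymbol I).$$

For every $K$, our conditions hold with $r=d$, $\delta=1$, $b=1/6$ and $B=1/2$. The sample geometric median and its averaged recursive version are asymptotically normal with covariance $\boldsymbol\Gamma^{-1}\boldsymbol\Omega\boldsymbol\Gamma^{-1}$ (Cardot et al., 2013). Here $U=X/\|X\|$, $\boldsymbol\Omega=\mathbb E\,UU^T$ and $\boldsymbol\Gamma=\mathbb E[(\boldsymbol I-UU^T)/\|X\|]$.

By symmetry $v$ is an eigenvector of both matrices. We have $v^T\boldsymbol\Gamma v\le\mathbb E\|X\|^{-1}\le(d-2)^{-1/2}$, and $v^T\boldsymbol\Omega v\ge1/2$ for large $K$. The asymptotic variance along $v$ is thus at least $(d-2)/2$. For the coordinatewise median it is at least $\mathbb E(v^T\operatorname{sign}X)^2$, which tends to $(d+1)/2$ as $K\to\infty$. The $L_p$-risks of these estimators are therefore at least $c\sqrt{dp/n}$ for large $n$.

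**Remark 3.3 (Tukey's median).** Half-spaces do not obey a uniform martingale law of large numbers (cf. Rakhlin et al., 2015), and this can make Tukey's median diverge. Let $d=2$. Take independent $Z_k\sim N(0,\boldsymbol I)$, symmetric signs $s_k$, and Bernoulli$(3/4)$ variables $\iota_k$. Put

$$t_k=\sum_{i<k}s_i4^{-i},\qquad X_k=Z_k+\iota_ks_k8^k(1,-t_k)^T.$$

Our conditions hold with $\theta_k=0$, $r=2$, $\delta=1$, $b=1/12$ and $B=1/2$. For $w=(t_\infty,1)^T$ we have $w^TX_k\ge w^TZ_k+\frac23\iota_k2^k$. Hence, for each $K$, the empirical mass of $\{x:w^Tx\le K\}$ has upper limit at most $1/4$. A sample Tukey median in the plane has depth at least $1/3$ (Donoho and Gasko, 1992). It must therefore leave each of these half-spaces, so its norm tends to infinity almost surely.

## 4. VARIATIONAL SETUPS FOR THE DRIFTING MEDIAN

Throughout this section $p\ge2$, $q=r+p$ and $\varepsilon_j=\sqrt{q\gamma_j/b}$. We assume that $\|z_1-\theta_1\|\le D$ almost surely, for some $D>0$. Claims of optimality refer to the setting of Theorem 3.3. All three examples use the following consequence of Theorem 3.1.

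**Corollary 4.1.** *Suppose that (3.2) holds, that $\rho_{j_0}\le D_0$ almost surely, and that almost surely*

$$\gamma_{j+1}\ge(1-\kappa_j/4)\gamma_j,\qquad24\Delta_j\le\kappa_j\varepsilon_j,\qquad j_0\le j<J. \tag{4.1}$$

*Then*

$$\|z_J-\vartheta_{k_J}\|_{L_p}\le C\varepsilon_J+D_0\exp\Big\{\frac{D_0}\delta-\frac12\sum_{j=j_0}^{J-1}\kappa_j\Big\}.$$

*Proof.* The right-hand side $v_J$ of (3.3) satisfies $v_{j+1}=(1-\kappa_j)v_j+2^{25}\kappa_j\varepsilon_j^2$. By induction, $v_j\le2^{26}\varepsilon_j^2$.

Put $t_j=(\rho_j-\varepsilon_j)_+$. Since $\varepsilon_j\le\delta$ and $t\mapsto t-\kappa_j(t\wedge\delta)$ is increasing,

$$\rho_{j+1}\le\varepsilon_j+t_j-\frac{\kappa_j}2\big(\varepsilon_j+(t_j\wedge\delta)\big)+\frac{\kappa_j\varepsilon_j}4\le\varepsilon_{j+1}+t_j-\frac{\kappa_j}2(t_j\wedge\delta).$$

With $\chi$ from Lemma B.4, this gives $\chi(t_{j+1})\le e^{-\kappa_j/2}\chi(t_j)$. It remains to use $t\le\chi(t)\le te^{t/\delta}$. □

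### 4.1. Static Parameter

Let $\vartheta_k=\theta_k=\theta$ for all $k$. The conditional laws may otherwise change freely. Take

$$\gamma_j=\frac{2^{12}}{br(j+j_*)},\qquad j_*=\frac{2^{38}q}{rb^2\delta^2}.$$

Then $\kappa_j=4/(j+j_*)$, and (3.2) and (4.1) hold with $j_0=1$. With $n_*=2rj_*$, the corollary gives

$$\|\hat\theta_n-\theta\|_{L_p}\le\frac Cb\sqrt{\frac{r+p}n}+De^{D/\delta}\Big(1\wedge\frac{n_*}n\Big)^2,\qquad n\in\mathbb N. \tag{4.2}$$

If $D\le\delta$, the last term is at most $e\delta\sqrt{n_*/n}$, so the first term absorbs it for every $n$. Taking $p=\max\{2,\log(1/\alpha)\}$ and applying Markov's inequality then yields

$$\|\hat\theta_n-\theta\|\le\frac Cb\sqrt{\frac{r+\log(1/\alpha)}n}\quad\text{with probability at least }1-\alpha .$$

If $D>\delta$, hold the first step size for $\lceil4D/(\delta\kappa_1)\rceil$ extra cycles. This replaces $De^{D/\delta}$ by $De^{-D/\delta}\le\delta$, after a burn-in of at most $Cn_*D/\delta$ observations.

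Theorem 3.3, with $\omega_k=1$ and $w=n$, shows that the first term of (4.2) is minimax for $n\ge q/(b\delta)^2$.

### 4.2. Stabilizing Parameter

Suppose that $\|\theta_{k+1}-\theta_k\|\le Lk^{-\beta}$ almost surely, where $\beta>0$. Take $\vartheta_k=\theta_k$ and $\gamma_j=b\varepsilon_j^2/q$, with

$$\varepsilon_j=\max\Big\{\frac{64}b\sqrt{\frac q{k_j}},\ 32\Big(\frac{qL}{b^2k_j^\beta}\Big)^{1/3}\Big\}.$$

The second entry ensures $24\Delta_j\le\kappa_j\varepsilon_j$, and the first ensures $\kappa_j\ge4r/k_j$. For large $j$, the step $\gamma_j$ is proportional to $k_j^{-\min\{1,2\beta/3\}}$. Hence (3.2) and (4.1) hold from some $j_0$ on.

By Lemma 3.1, $\rho_{j_0}$ is bounded by a constant, so the last term in the corollary is $O(n^{-2})$. For $n\in I_J$ we also have $\|\theta_n-\theta_{k_J}\|\le\Delta_J\le\varepsilon_J$. For all sufficiently large $n$, therefore,

$$\|\hat\theta_n-\theta_n\|_{L_p}\le C\max\Big\{\frac1b\sqrt{\frac{r+p}n},\ \Big(\frac{(r+p)L}{b^2n^\beta}\Big)^{1/3}\Big\}. \tag{4.3}$$

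The first entry is unavoidable by Section 4.1. When the second is larger, apply Theorem 3.3 with

$$\omega_k=\big(1-(n-k)/w\big)_+,\qquad k\le n, \tag{4.4}$$

and $w=\lceil(qn^{2\beta}/(bL)^2)^{1/3}\rceil$. The increments of these paths are at most $\|\mu\|/w\le Ln^{-\beta}$. Thus (4.3) is minimax.

### 4.3. Lipschitz and Hölder Medians under Increasing Sampling Frequency

Suppose that $\|\theta_k-\theta_l\|\le L(|k-l|/n)^\beta$ almost surely for $k,l\le n$, where $0<\beta\le1$. If $\beta=1$, put $L_*=L$. If $\beta<1$, assume $B<\infty$ and put $L_*=L(B/b)^{1-\beta}$. Define

$$\psi_n=L_*^{1/(2\beta+1)}\Big(\frac{r+p}{b^2n}\Big)^{\beta/(2\beta+1)},\qquad w_n=\frac q{(b\psi_n)^2},$$

so that $L_*(w_n/n)^\beta=\psi_n$. Assume $\psi_n\le2^{-29}\delta$. Use the constant step $\gamma=b\varepsilon^2/q$ with $\varepsilon=2^{16}\psi_n$. Then (3.2) holds and $r\le1/(b\gamma)=2^{-32}w_n$.

Let $\ell=1$ if $\beta=1$, and $\ell=\lceil1/(B\gamma)\rceil$ otherwise. As comparison path take $\vartheta_k=\ell^{-1}\sum_{i=0}^{\ell-1}\theta_{\max\{k-i,1\}}$. Then

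$$\Delta_j\le rLn^{-\beta}\big(\ell^{\beta-1}+B\gamma(\ell-1)^\beta\big)\le2rb\gamma L_*(nb\gamma)^{-\beta}\le2^{11}\kappa_j\psi_n ,$$

so (4.1) holds. For $k\in I_J$ we have $\|\theta_k-\vartheta_{k_J}\|\le L((r+\ell-1)/n)^\beta\le2\psi_n$. The corollary gives

$$\max_{K_n\le k\le n}\|\hat\theta_k-\theta_k\|_{L_p}\le C\psi_n,\qquad K_n=w_n\Big(1+\frac D\delta+\Big(\log\frac D{\psi_n}\Big)_+\Big). \tag{4.5}$$

For the lower bound, use (4.4) with $w=\lceil w_n\rceil$, where $w_n$ is now computed with $L$ in place of $L_*$ and $n$ is large enough that $w<n$. These paths start at zero. They satisfy the smoothness condition because $\|\mu\|\le L(w/n)^\beta$. Hence (4.5) is minimax under (A) for $\beta=1$ and every $r$. For $\beta<1$, $r=d$ and $B\ge2b$, it is minimax up to the factor $(B/b)^{(1-\beta)/(2\beta+1)}$.

**Remark 4.1.** Taking $p=\log n\geq 2$ in (4.5) gives $\mathbb E\max_{K_n\le k\le n}\|\hat\theta_k-\theta_k\|\le eC\psi_n$. Once $r\ge\log n$, uniformity in time therefore costs only a constant factor.

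**Remark 4.2.** If $R<\infty$, the drift conditions need only hold in $L_p$, as in Belitser and Serra (2014), provided $(b,\delta)$ is replaced by $(\bar b,\bar\delta)$. Indeed, (3.1) then gives $\|\rho_{j+1}\|_{L_p}\le(1-\kappa_j)\|\rho_j\|_{L_p}+6\|\Delta_j\|_{L_p}$. The proof of Corollary 4.1 applies to these norms.

## APPENDIX A: PROOFS OF THE MAIN RESULTS

**Proof of Lemma 3.1.** Let $\boldsymbol N=\boldsymbol N(x,\boldsymbol M)$ with $x$ arbitrary. Let $f$ be nonnegative and nondecreasing on the spectrum of $\boldsymbol M$. The spaces $V_i$ are orthogonal and invariant under $f(\boldsymbol M)$, so

$$\operatorname{tr}\big(f(\boldsymbol M)\boldsymbol N\big)=2\sum_{i=0}^m2^iu_i^Tf(\boldsymbol M)u_i\le2\sum_{i=0}^m2^if(\lambda_{2^i})\le4\sum_{l\le r}f(\lambda_l). \tag{A.1}$$

The last step uses $2^{i-1}f(\lambda_{2^i})\le\sum_{2^{i-1}<l\le2^i}f(\lambda_l)$ for $i\ge1$.

For $t>\lambda_1$ define the barrier

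$$\Phi(t,\boldsymbol M)=\operatorname{tr}(t\boldsymbol I-\boldsymbol M)^{-1}-\frac{d-r}t=\sum_{l\le r}\frac1{t-\lambda_l}+\sum_{l>r}\frac{\lambda_l}{t(t-\lambda_l)} .$$

Every summand is nonnegative and nonincreasing in $t$. Suppose that $\Phi(t,\boldsymbol M)\le1/8$. Put $\boldsymbol A=((t+8)\boldsymbol I-\boldsymbol M)^{-1}$ and $\boldsymbol E=\boldsymbol A^{1/2}\boldsymbol N\boldsymbol A^{1/2}$. By (A.1), $\operatorname{tr}\boldsymbol E\le1/2$. Hence $\boldsymbol M+\boldsymbol N\prec(t+8)\boldsymbol I$ and $(\boldsymbol I-\boldsymbol E)^{-1}\preceq\boldsymbol I+2\boldsymbol E$. A second application of (A.1) gives

$$\begin{aligned}\Phi(t+8,\boldsymbol M+\boldsymbol N)&\le\Phi(t+8,\boldsymbol M)+2\operatorname{tr}(\boldsymbol A^2\boldsymbol N)\\&\le\Phi(t+8,\boldsymbol M)+\sum_{l\le r}\frac8{(t+8-\lambda_l)^2}\le\Phi(t,\boldsymbol M).\end{aligned}$$

Start from $\Phi(8r,\boldsymbol O)=1/8$ and repeat this step $r$ times. This proves the first assertion. For a unit vector $v$, it follows that $(\sum_{k\in I}v^TS_k)^2\le r\sum_{k\in I_j}v^T\boldsymbol N_kv\le16r^2$. □

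**Proof of Lemma 3.2.** Condition on $\mathcal F_{k-1}$, and drop $k$ and $\boldsymbol M_k$ from the notation. Put

$$e=\theta_k-\vartheta,\qquad\eta=\xi+e,\qquad x=\eta+h=X_k-z_j.$$

The claim is trivial if $a=0$ or $B\|e\|=\infty$. It also holds if $\|a\|>1$, because the left-hand side never exceeds $\exp(1/8)$ and $b\delta\le1/2$. So let $0<\|a\|\le1$ and $B\|e\|<\infty$. Define

$$W_i=2^{i/2}a^T\big(u_i(x)-u_i(\eta)\big),\qquad Z_i=2^i\big(a^Tu_i(x)\big)^2,$$

and let $W$ and $Z$ be their sums over $i$. Then $a^TS(x)=a^TS(\eta)+W$ and $a^T\boldsymbol Na=(a^TS(x))^2+Z$.

Almost surely $\boldsymbol P_ix$ and $\boldsymbol P_i\eta$ are nonzero. If $\varphi_i$ is the angle between them, then

$$h^T\big(u_i(x)-u_i(\eta)\big)=\big(\|\boldsymbol P_ix\|+\|\boldsymbol P_i\eta\|\big)(1-\cos\varphi_i)\ge\frac{\|\boldsymbol P_i\eta\|\sin^2\varphi_i}2=\frac{\|\boldsymbol P_ih\|^2-(h^Tu_i(x))^2}{2\|\boldsymbol P_i\eta\|}. \tag{A.2}$$

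In particular, $W_i\ge0$. Let $\phi$ denote truncation to $[-1/2,1/2]$. Lemma B.3 gives

$$\exp\{-a^TS(x)-2a^T\boldsymbol Na\}\le1-\phi\big(a^TS(\eta)\big)-\tfrac14\big((W+Z)\wedge\tfrac12\big). \tag{A.3}$$

We bound the expectations of the last two terms.

Let $g_i$ be a standard Gaussian vector in $V_i$, independent of $\xi$. For fixed $y$,

$$u_i(y)=\sqrt{\pi/2}\;\mathbb E\big[g_i\operatorname{sign}(g_i^Ty)\big]. \tag{A.4}$$

By rotation invariance, $\mathbb E[(g_i^Ty)^2/\|g_i\|]\le\|\boldsymbol P_iy\|^2/\sqrt{\dim V_i}$. With (2.1), the Cauchy–Schwarz and Markov inequalities then give

$$2^{i/2}\,\mathbb E\frac{|g_i^Ta|\,|g_i^Te|}{\|g_i\|}\le\|\boldsymbol P_ia\|\|\boldsymbol P_ie\|,\qquad\mathbb P\big(\|g_i\|_{\boldsymbol\Sigma}>8\cdot2^{i/2}\big)\le\frac1{16}. \tag{A.5}$$

*The odd term.* The function $S$ is odd and depends only on the direction of its argument. Lemma B.1 therefore gives $\mathbb E\phi(a^TS(\xi))=0$. By (B), given $g_i$, the signs of $g_i^T\eta$ and $g_i^T\xi$ differ with probability at most $B|g_i^Te|/\|g_i\|$. Since $\phi$ is 1-Lipschitz, (A.4) and (A.5) imply

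$$\big|\mathbb E\phi(a^TS(\eta))\big|\le\sqrt{2\pi}\,B\sum_i\|\boldsymbol P_ia\|\|\boldsymbol P_ie\|\le\sqrt{2\pi}\,B\|a\|\|e\|. \tag{A.6}$$

For the last term of (A.3), we construct variables $0\le U_i\le W_i+Z_i$ with a bounded sum. Put $\epsilon=\|h\|\wedge\delta$ and $\pi_i=\|\boldsymbol P_ih\|^2/\|h\|^2$, so that $\sum_i\pi_i=1$.

*Blocks with $2^i\|a\|<1$.* Take $U_i=W_i$. Over these blocks $\sum2^i\le2/\|a\|$, so by orthogonality $\sum U_i\le2\|a\|\sqrt{2/\|a\|}\le3$. Apply (A.4), and then Lemma B.2 with $g=\operatorname{sign}(g_i^Th)g_i$ and $t=|g_i^Th|$. Together with (A.5), this gives

$$\mathbb EU_i\ge\sqrt{2\pi}\,2^{i/2}b\;\mathbb E\Big[|g_i^Ta|\Big(\frac{|g_i^Th|}{\|g_i\|_{\boldsymbol\Sigma}}\wedge\delta\Big)\Big]-6B\|\boldsymbol P_ia\|\|\boldsymbol P_ie\|.$$

The event $\{|g_i^Th|\ge\|\boldsymbol P_ih\|,\ \|g_i\|_{\boldsymbol\Sigma}\le8\cdot2^{i/2}\}$ has probability at least $0.317-1/16>1/4$. On it, the expression in square brackets is at least $\pi_i\|a\|\epsilon/(8\cdot2^{i/2})$. Hence

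$$\mathbb EU_i\ge\frac{b\pi_i\|a\|\epsilon}{16}-6B\|\boldsymbol P_ia\|\|\boldsymbol P_ie\|. \tag{A.7}$$

*Blocks with $2^i\|a\|\ge1$.* By (A.2),

$$W_i+Z_i\ge\tau\|\boldsymbol P_ih\|^2\min\Big\{\frac{2^{i/2}}{2\|\boldsymbol P_i\eta\|},\,2^i\tau\Big\}\ge\pi_i\|a\|\min\Big\{\frac{2^{i/2}\epsilon}{2\|\boldsymbol P_i\eta\|},\,1\Big\}=:U_i .$$

These $U_i$ sum to at most 1. Given $\eta$, the variable $g_i^T\eta$ is centered normal with standard deviation $\|\boldsymbol P_i\eta\|$. The last minimum is therefore at least $\mathbb P(-2^{i/2}\epsilon<g_i^T\eta<0\mid\eta)$. By Fubini's theorem, Lemma B.2 and (A.5),

$$\mathbb EU_i\ge\pi_i\|a\|\Big(\frac{15}{16}\cdot\frac{b\epsilon}8-2B\|e\|\Big). \tag{A.8}$$

Let $U=\sum_{i=0}^mU_i$. Since $U\le4$, we have $(W+Z)\wedge\frac12\ge U/8$. By (A.7) and (A.8), $\mathbb EU\ge b\|a\|\epsilon/16-8B\|a\|\|e\|$. In view of (A.6), the expectation of (A.3) is at most

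$$1-2^{-9}b\|a\|\epsilon+3B\|a\|\|e\|.$$

The inequality $1+t\le\exp(t)$ completes the proof. □

**Proof of Theorem 3.1.** Put $y_j=(\|z_j-\vartheta_{k_j}\|-\rho_j)_+$, so that $y_{j_0}=0$. Fix a cycle $j$ and relabel its times as $1,\dots,r$. Drop the index $j$ from $z,\gamma,\kappa,\rho,\Delta,y$. Let $\mathbb E'$ be conditional expectation given the past before this cycle. Define

$$\sigma=36\gamma\sqrt{r(r+p)},\quad T=\sum_{k=1}^rS_k,\quad h_k=\vartheta_k-z,\quad x=\|h_1\|,\quad H=\sqrt{x^2+\sigma^2}.$$

Lemma 3.1 gives $\gamma\|T\|\le4\gamma r\le\sigma/9$. Condition (3.2) gives

$$\kappa\le1/4,\qquad20\sigma^2\le\kappa\delta^2/2,\qquad\sigma\le\delta/6. \tag{A.9}$$

Steps 1 and 2 use only the first of these inequalities.

*Step 1: an exponential inequality for the cycle.* Let $\ell_k=\sum_{l<k}\|\vartheta_{l+1}-\vartheta_l\|$ and $\ell=\ell_{r+1}$. Define the predictable vectors

$$w_k=\frac{h_k}H\,I\{\ell_k\le\sigma\}.$$

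Then $\|w_1\|\le1$ and $\|w_k\|\le2$. The indicator changes at most once, and only if $\ell>\sigma$. Hence

$$\nu:=\sum_{k<r}\|w_{k+1}-w_k\|\le3\min\{\ell/\sigma,1\}.$$

Write $w_k=w_1+\sum_{l<k}(w_{l+1}-w_l)$. Lemma 3.1 and the triangle inequality yield

$$\gamma\Big|\sum_k(w_k-w_1)^TS_k\Big|\le4\gamma r\nu\le\ell,\qquad\Big(\sum_kw_k^T\boldsymbol N_kw_k\Big)^{1/2}\le4\sqrt r(1+\nu)\le16\sqrt r. \tag{A.10}$$

Set

$$G=\frac{2\kappa}r\sum_k\|w_k\|(\|h_k\|\wedge\delta),\qquad\Lambda=G-\gamma\sum_kw_k^TS_k-6B\gamma\sum_k\|\theta_k-\vartheta_k\|.$$

Let $s\ge0$ be measurable at the start of the cycle, and apply Lemma 3.2 with $a=s\gamma w_k$ for $k=1,\dots,r$. Divide each exponential on the left of that lemma by its bound on the right. The product of these ratios has $\mathbb E'$-expectation at most 1. By (A.10), the quadratic terms in its exponent total at most $(512+4)s^2\gamma^2r$. Therefore

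$$\mathbb E'e^{s\Lambda}\le\exp\{516s^2\gamma^2r\}\le\exp\{s^2\sigma^2/(2p)\}. \tag{A.11}$$

*Step 2: a pathwise inequality.* Put $f(t)=t(t\wedge\delta)$. We claim that

$$G\ge2\kappa f(x)/H-\ell .$$

If $\ell\le\sigma$, this follows from $f(\|h_k\|)\ge f(x)-2x\ell$ and $4\kappa\le1$. If $\ell>\sigma$, the right-hand side is negative, because $2\kappa\delta\le\gamma r\le\sigma$.

Next, $\|h_1-\gamma T\|^2\le H^2-2\gamma h_1^TT\le(H-\gamma w_1^TT)^2$. The projection is nonexpansive and $\vartheta_1\in\Theta$. Using (A.10), the claim, and $f(x)/H\ge(x\wedge\delta)-(H-x)$, we obtain

$$\begin{aligned}\|z_{j+1}-\vartheta_{r+1}\|&\le H-\gamma w_1^TT+\ell\\&\le H-2\kappa f(x)/H+\Lambda+6\Delta\\&\le x-2\kappa(x\wedge\delta)+2(H-x)+\Lambda+6\Delta .\end{aligned}$$

We have $y\le x\le\rho+y$, and so $H-x\le\sigma^2/(y+\sigma)$. The map $t\mapsto t-2\kappa(t\wedge\delta)$ is increasing, and $2((\rho+y)\wedge\delta)\ge(\rho\wedge\delta)+(y\wedge\delta)$. Subtracting (3.1) therefore gives

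$$y_{j+1}\le(A+\Lambda)_+,\qquad A=y-\kappa(y\wedge\delta)+\frac{2\sigma^2}{y+\sigma}. \tag{A.12}$$

This also holds when the minimum in (3.1) equals $R$, since then $y_{j+1}=0$. Note that $A\le y+2\sigma$ and $A\ge\frac34y+2\sigma^2/(y+\sigma)\ge\sigma$.

*Step 3: contraction in $L_p$.* Let $\chi$ be the function in Lemma B.4. Then $\chi(y_{j+1})\le\chi(A)\exp\{\Lambda/(A\wedge\delta)\}$. Take $s=p/(A\wedge\delta)$ in (A.11). Since $\sigma\le A\wedge\delta$ and $e^t\le1+2t$ on $[0,1]$,

$$\big(\mathbb E'\chi(y_{j+1})^p\big)^{2/p}\le\chi(A)^2\exp\Big\{\frac{\sigma^2}{(A\wedge\delta)^2}\Big\}\le\chi(A)^2+2\sigma^2\chi'(A)^2 .$$

The function $\chi^2$ is convex, and $\chi(A)\le A\chi'(A)\le2(y+\sigma)\chi'(A)$. Hence

$$\chi(A)^2\le\chi\big(y-\kappa(y\wedge\delta)\big)^2+\frac{4\sigma^2}{y+\sigma}\chi(A)\chi'(A)\le e^{-2\kappa}\chi(y)^2+8\sigma^2\chi'(A)^2 .$$

By Lemma B.4 and (A.9),

$$\chi'(A)^2\le e^{4\sigma/\delta}\chi'(y)^2\le2\big(1+\chi(y)^2/\delta^2\big).$$

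Since $e^{-2\kappa}\le1-3\kappa/2$, these three displays and (A.9) give

$$\big(\mathbb E'\chi(y_{j+1})^p\big)^{2/p}\le(1-\kappa)\chi(y)^2+20\sigma^2 .$$

Minkowski's inequality in $L_{p/2}$ now yields

$$\|\chi(y_{j+1})\|_{L_p}^2\le(1-\kappa_j)\|\chi(y_j)\|_{L_p}^2+2^{15}(r+p)r\gamma_j^2 .$$

Iterating and using $y_J\le\chi(y_J)$ proves (3.3).

Finally, suppose that $R\le\delta$. Then $y\le\delta$, so (A.12) is unchanged when $\delta$ is replaced by $\infty$. Step 3 with $\delta=\infty$ requires only $\kappa\le1/4$. □

**Proof of Theorem 3.2.** By monotonicity of distribution functions, (A) also holds with $(\bar b,\bar\delta)$, and $R\le\bar\delta$. Apply the last assertion of Theorem 3.1 with these constants and with $\vartheta_i=\theta_{k_{j_0}}$ for $i\ge k_{j_0}$. Let $\omega$ be the maximum in the statement. Since $\rho_j\le R\le\bar\delta$,

$$\|\rho_{j+1}\|_{L_p}\le(1-\kappa_j)\|\rho_j\|_{L_p}+6\cdot2^{10}\kappa_j(B/\bar b)\omega .$$

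Hence $\|\rho_J\|_{L_p}\le R\exp\{-\sum_j\kappa_j\}+6\cdot2^{10}(B/\bar b)\omega$. Add the square root of (3.3), with the products bounded by 1. Replacing $\theta_{k_{j_0}}$ by $\theta_k$ costs a further $\omega\le(B/\bar b)\omega$. □

**Proof of Theorem 3.3.** Let $\boldsymbol\Sigma$ be diagonal, with its first $r$ entries equal to $1/2$ and the others equal to $1/(2d)$. Take $\xi_k\sim N(0,(3b)^{-2}\boldsymbol\Sigma)$. The standard normal tail $Q$ satisfies $Q(t)\le1/2-t/3$ on $[0,1]$, which gives (A). If $r=d$, the marginal densities are at most $3b/\sqrt\pi\le2b$, which gives (B).

Restrict $\mu$ to the first $r$ coordinates. A sufficient statistic has law $N(\mu,v'\boldsymbol I_r)$, where $v'\ge v:=1/(18b^2w)$. Under the uniform prior on $\{\pm\sqrt v\}^r$, any estimator misses each sign with probability at least $Q(1)$. Its maximal $L_2$-risk is thus at least $\sqrt{Q(1)rv}$.

Under the uniform prior on the two points $(\pm\sqrt{pv},0,\dots,0)$, the error is at least $\sqrt{pv}$ with probability at least $Q(\sqrt p)\ge e^{-3p}$. The maximal $L_p$-risk is thus at least $e^{-3}\sqrt{pv}$. The larger of the two bounds proves the claim. □

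## APPENDIX B: TECHNICAL LEMMAS

The first lemma is known; see Rousseeuw and Struyf (2004). We include a short proof.

**Lemma B.1.** *If $\xi$ is absolutely continuous and $\mathbb P(w^T\xi\le0)=1/2$ for all $w\ne0$, then $\xi/\|\xi\|$ and $-\xi/\|\xi\|$ have the same law.*

*Proof.* Let $\xi^{(1)}$ be the first coordinate of $\xi$ and put $Y=\xi/\xi^{(1)}$. Let $\mu_\pm$ be the law of $Y$ given $\pm\xi^{(1)}>0$. The hypothesis gives $\mu_+(w^Ty>0)+\mu_-(w^Ty<0)=1$ for all $w\neq0$. So $\mu_+$ and $\mu_-$ agree on all half-spaces of the hyperplane $\{y^{(1)}=1\}$. By the Cramér–Wold theorem they are equal. Thus $\operatorname{sign}\xi^{(1)}$ is a symmetric sign independent of $Y$, and $\xi/\|\xi\|=\operatorname{sign}(\xi^{(1)})Y/\|Y\|$. □

**Lemma B.2.** *If the law of $\xi$ satisfies (A) and (B), then for $g\ne0$, $e\in\mathbb R^d$ and $t\ge0$,*

$$\mathbb P\big(-t<g^T(\xi+e)<0\big)\ge b\Big(\frac t{\|g\|_{\boldsymbol\Sigma}}\wedge\delta\Big)-\frac{2B|g^Te|}{\|g\|}.$$

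*Proof.* For $g^Te=0$ this is (A), so we may assume $B<\infty$. Let $F$ be the distribution function of $g^T\xi$ and put $K=B/\|g\|$. Define $f(s)=b\big((s/\|g\|_{\boldsymbol\Sigma})\wedge\delta\big)$ for $s\ge0$, and $f(s)=Ks$ for $s<0$.

Conditions (A) and (B) imply $b/\|g\|_{\boldsymbol\Sigma}\le K$, so $f$ is $K$-Lipschitz. They also imply $F(-s)\le1/2-f(s)$ for all real $s$. Hence $F(-t-g^Te)\le1/2-f(t)+K|g^Te|$. Subtract this from $F(-g^Te)\ge1/2-K|g^Te|$. □

**Lemma B.3.** *Let $\phi$ be truncation to $[-1/2,1/2]$. For $y\in\mathbb R$ and $w,z\ge0$,*

$$e^{-y-2y^2-2z}\le1-\phi(y-w)-\tfrac14\big((w+z)\wedge\tfrac12\big).$$

*Proof.* Let $t$ be the truncation of $y$ to $[-1/4,3/4]$. Then $-y-2y^2\le-t-2t^2\le\log(1-t)$. The second inequality holds because the derivative of $\log(1-t)+t+2t^2$ has the sign of $t$ for $t<3/4$.

With $w'=w\wedge\frac14$, we have $\phi(y-w)+w'\le\phi(y-w')+w'\le t$. Thus $e^{-y-2y^2}\le F:=1-\phi(y-w)-w'$, and $F\ge1/4$. Since $e^{-2z}\le1-(z\wedge\frac12)$, we get $Fe^{-2z}\le F-\frac14(z\wedge\frac12)$. Finally, $w'+\frac14(z\wedge\frac12)\ge\frac14((w+z)\wedge\frac12)$. □

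**Lemma B.4.** *For $\delta\in(0,\infty]$, let $\chi(t)=t_+$ for $t\le\delta$ and $\chi(t)=\delta e^{t/\delta-1}$ for $t>\delta$. Put $\chi'(0)=1$. Then $\chi$ is convex and nondecreasing, and for $t,s\ge0$,*

$$t\le\chi(t)\le te^{t/\delta},\quad\chi(t)=(t\wedge\delta)\chi'(t),\quad\chi'(t)^2\le1+\frac{\chi(t)^2}{\delta^2},\quad\chi'(t+s)\le e^{s/\delta}\chi'(t).$$

*Moreover, $\chi(t+s)\le\chi(t)e^{s/(t\wedge\delta)}$ for all $t>0$ and $s\in\mathbb R$.*

*Proof.* On $[0,\infty)$ we have $\chi'(t)=\max\{1,e^{t/\delta-1}\}$, which gives the first assertions. On $(0,\infty)$ the derivative of $\log\chi$ is the nonincreasing function $1/(t\wedge\delta)$. So $\log\chi$ lies below its tangents, which is the last assertion. □
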